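# The generalized independent set problem: Inherited inequalities and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized Independent Set Problem, some edges of a graph may be removed at a cost before an independent set is selected. We ask how much is lost when the problem is treated with the tools of the ordinary independent set problem. We first carry over all valid inequalities of all independent set polytopes that can arise by removing edges. If at most $\Delta$ removable edges meet at a vertex, the resulting bound is within a factor $4\ln\Delta+11$ of the optimum, and it can be off by a factor $(1-o(1))\ln\Delta$. We then study approximability in terms of the effective degree $d$, which counts each edge according to its cost. For large $d$, a randomized polynomial-time algorithm achieves the ratio $(1/e+o(1))\,d/\ln d$. Improving the leading constant by more than a factor of two is NP-hard, and under the Unique Games Conjecture so is improving it at all. For the ordinary weighted problem, the algorithm removes a $\log\log$ factor from the ratio of Halldórsson and Halperin.

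*Keywords:* Combinatorial optimization, Generalized independent set, Integrality gap, 0–1 quadratic programming, Approximation algorithms

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices whose edges are divided into a set $E_1$ of fixed edges and a set $E_2$ of removable edges. Selecting vertex $i$ earns $w_i>0$, and removing edge $(i,j)\in E_2$ costs $c_{ij}>0$. The Generalized Independent Set Problem (GISP) asks which edges to remove, and which independent set of the remaining graph to select, so that revenue minus cost is as large as possible. For $E_2=\emptyset$ it is the maximum weight independent set problem (MWIS).

Hochbaum and Pathria (1997) introduced GISP as a model for forest harvesting and solved its bipartite case. Kochenberger, Alidaee, Glover, and Wang (2007) treated it as an unconstrained 0–1 quadratic program. Colombi, Mansini, and Savelsbergh (2017) began its polyhedral study by generalizing several classes of inequalities known for MWIS. We refer to Pandey and Punnen (2018) for related models and to Liu et al. (2025) for reduction rules and local search.

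The approach of Colombi et al. raises a question that does not seem to have been considered. Suppose that *every* inequality and every algorithm for MWIS were available. How well could GISP then be solved?

In this paper, we first answer the question for inequalities. Each subgraph obtained by removing edges has an independent set polytope, and GISP inherits the inequalities of that polytope through a canonical lifting. Suppose that at most $\Delta\ge1$ removable edges meet at a vertex. Whatever the fixed edges are, the inherited inequalities bound the optimum within a factor $4\ln\Delta+11$ (Theorem 1). On some instances, all of them together leave a gap of $(1-o(1))\ln\Delta$ (Theorem 2). Their worst-case gap is thus $\Theta(\log\Delta)$, and also $\Theta(\log n)$. An approximation algorithm for MWIS that applies to all these subgraphs carries over to GISP with a loss of $O(\log 2\Delta)$ (Theorem 3).

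We then show that removable edges also have a computational price. Its measure is the *effective degree* $d$, defined in Section 2, in which a cheap edge counts as a fraction of an edge. For large $d$, we obtain the approximation ratio
$$(1+o(1))\,\frac{d}{e\ln d}$$
in randomized polynomial time (Theorem 4). For fixed $d$, any smaller ratio than $d/(2e(1+\ln d))$ is NP-hard to achieve. Under the Unique Games Conjecture (UGC), the factor 2 can be dropped (Theorem 5). Raghavendra (2008) ties thresholds of this kind to semidefinite programming gaps, but his theory does not evaluate them.

These bounds should be compared with those for independent sets in graphs of maximum degree $d$. The best earlier ratio known to us with running time polynomial in both $n$ and $d$ is $O(d\log\log d/\log d)$ (Halldórsson, 2000; Halperin, 2002). Bansal (2015) reached $O(d/\log d)$ in time $n^{O(1)}\exp(\log^{O(1)}d)$. Theorem 4 gives this order in polynomial time, with weights and with an explicit constant.

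For fixed $d$ and unit weights, Bansal, Gupta, and Guruganesh (2018) achieve $d(\log\log d)^{O(1)}/\log^2d$. This nearly matches the hardness bound $\Omega(d/\log^2 d)$ of Austrin, Khot, and Safra (2011) and Bhangale and Khot (2022), whose reduction we use. Our hard instances also have unit revenues. At the same fixed effective degree, removable edges therefore make the problem harder to approximate by a factor $(\log d)^{1-o(1)}$.

Section 2 gives the formulations and notation. Section 3 analyzes the inherited inequalities, Section 4 presents the two algorithms, and Section 5 proves the hardness result. Section 6 lists some open questions.

## 2. Problem formulations

With $x_i=1$ for a selected vertex and $y_{ij}=1$ for a removed edge, the linear formulation of Colombi et al. (2017) is
$$\max\ \sum_{i\in V}w_ix_i-\sum_{(i,j)\in E_2}c_{ij}y_{ij}\tag{1}$$
subject to
$$x_i+x_j\le1\quad (i,j)\in E_1,\qquad x_i+x_j-y_{ij}\le1\quad (i,j)\in E_2,$$
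with all variables binary. We write $P$ for the convex hull of the feasible points and $z^*$ for the optimal value.

For the quadratic formulation, define the capped costs
$$\bar c_{ij}=\begin{cases}\min\{w_i,w_j\}&(i,j)\in E_1,\\ \min\{c_{ij},w_i,w_j\}&(i,j)\in E_2.\end{cases}$$
The *effective degree* of the instance is
$$\max_{i\in V}\ \frac1{w_i}\sum_{j:(i,j)\in E}\bar c_{ij}.$$
It never exceeds the maximum degree of $G$, and equals it when revenues are equal and all edges are fixed.

For $S\subseteq V$, let $w(S)$ be the total revenue of $S$. For a vector indexed by edges, such as $\bar c$, let $\bar c(S)$ be its sum over the edges with both ends in $S$. Put
$$f(S)=w(S)-\bar c(S).$$
Part (i) of the next proposition is the usual capping argument (see, e.g., Liu et al., 2025).

**Proposition 1.**

*(i) Any $S\subseteq V$ can be converted in polynomial time into a feasible solution of net benefit at least $f(S)$. Moreover, $z^*=\max_S f(S)$.*

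*(ii) Suppose that $\bar c(S)\le Lw(S)$ with $L\ge1/2$. Keeping each vertex of $S$ independently with probability $1/(2L)$ gives a set $S'$ with $\mathbb E f(S')\ge w(S)/(4L)$.*

**Proof.** (i) While $S$ contains both ends of an edge with $\bar c_{ij}=\min\{w_i,w_j\}$, delete an end of smallest revenue. This does not decrease $f$. Afterwards, every edge inside $S$ is removable and has $\bar c_{ij}=c_{ij}$, so removing these edges gives net benefit $f(S)$. Conversely, a feasible solution with vertex set $S$ has net benefit at most $f(S)$.

(ii) The expectation is $w(S)/(2L)-\bar c(S)/(4L^2)$. □

## 3. Polyhedral analysis

### 3.1. Inherited inequalities

A *realization* is a spanning subgraph $H$ of $G$ that contains $E_1$. For $a\in\mathbb R_+^V$, let $\alpha(H,a)$ be the largest $a$-weight of an independent set of $H$. We call
$$\sum_{i\in V}a_ix_i-\sum_{(i,j)\in E(H)\cap E_2}\min\{a_i,a_j\}\,y_{ij}\le\alpha(H,a)\tag{2}$$
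an *inherited inequality*. To see that it is valid for $P$, take a feasible solution and discard an end of smallest $a$-weight from every edge of $H$ with both ends selected. What remains is independent in $H$.

A graph with a single edge shows that $\min\{a_i,a_j\}$ is the smallest lifting coefficient that depends only on $a_i,a_j$ and is always valid.

The family is large. Apart from the variable bounds, $P$ needs only inequalities
$$a^{\mathsf T}x-b^{\mathsf T}y\le\beta\qquad\text{with }a,b\ge0.\tag{3}$$
Indeed, lowering $x$ and raising $y$ preserve feasibility, so a term of the other sign can be eliminated by substituting $x_i=0$ or $y_{ij}=1$. If (3) is valid and $H$ consists of $E_1$ and the edges with $b_{ij}>0$, then
$$\beta\ge\alpha(H,a),\tag{4}$$
because all other edges can be removed without affecting (3). Hence the inherited inequalities and the bounds imply every valid inequality with coefficients in $\{0,\pm1\}$. This includes all clique, odd cycle and other rank inequalities lifted with such coefficients.

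Let $z_I$ be the maximum of (1) over all $(x,y)\in[0,1]^{|V|+|E_2|}$ that satisfy every inherited inequality.

### 3.2. An upper bound on the gap

**Theorem 1.** *If every vertex meets at most $\Delta\ge1$ removable edges, then $z_I\le(4\ln\Delta+11)\,z^*$.*

We average (2) over a random realization. The dependence on $n$ is avoided by taking a union bound over connected sets only, an idea used by Bilu and Linial (2006).

**Proof.** Put
$$\eta=\frac1{2e\Delta},\qquad L=\frac{\ln(1/\eta)}{1-\eta},\qquad \pi_{ij}=\frac{\bar c_{ij}}{\min\{w_i,w_j\}}\quad\text{for }(i,j)\in E_2 .$$
Let $H$ contain $E_1$ and, independently, each $(i,j)\in E_2$ with probability $(1-\eta)\pi_{ij}$.

Call $C\subseteq V$ *heavy* if it induces a connected subgraph of $(V,E_2)$ and $\pi(C)>L|C|$. Call it *bad* if it is heavy and independent in $H$. A heavy set has at least two vertices, and it is bad with probability at most
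$$e^{-(1-\eta)\pi(C)}\le\eta^{|C|}.$$
In a graph of maximum degree at most $\Delta$, a vertex lies in at most $(e\Delta)^{s-1}$ connected sets of size $s$ (see Borgs, Chayes, Kahn, & Lovász, 2013). Let $U$ be the set of vertices that lie in no bad set. Then, for every $i$,
$$\Pr(i\notin U)\le\sum_{s\ge2}(e\Delta)^{s-1}\eta^s=\eta.\tag{5}$$

Let $S\subseteq U$ be independent in $H$. For any $S'\subseteq S$, no component of $S'$ in $(V,E_2)$ is heavy, so $\pi(S')\le L|S'|$. Apply this to $S_t=\{i\in S:w_i>t\}$. Since $S$ spans no fixed edge,
$$\bar c(S)=\int_0^\infty\pi(S_t)\,dt\le L\int_0^\infty|S_t|\,dt=Lw(S).\tag{6}$$
Proposition 1 gives $w(S)\le4Lz^*$. Thus $\alpha(H,a)\le4Lz^*$ for the vector $a$ that equals $w$ on $U$ and zero elsewhere.

Now let $(x,y)\ge0$ satisfy all inherited inequalities, and take expectations in (2) for the random pair $(H,a)$. By (5), $\mathbb Ea_i\ge(1-\eta)w_i$. The expected amount subtracted per unit of $y_{ij}$ is at most $(1-\eta)\bar c_{ij}\le(1-\eta)c_{ij}$. Therefore
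$$(1-\eta)\,(w^{\mathsf T}x-c^{\mathsf T}y)\le\mathbb E\,\alpha(H,a)\le4Lz^*.\tag{7}$$
For $\eta\le1/(2e)$ we have $(1-\eta)^{-2}\le1+3\eta$ and $\eta\ln(1/\eta)<1/3$. Hence
$$\frac{4L}{1-\eta}\le4\ln(2e\Delta)+4<4\ln\Delta+11.\qquad\square$$

### 3.3. A lower bound on the gap

We need a large random independent set in every subgraph of a triangle-free graph. The following process and its analysis are due to Martinsson (see Martinsson & Steiner, 2025). We include the proof to obtain a bound that is linear in the degrees.

**Proposition 2.** *Let $H$ be triangle-free, let $a\ge0$, and let $p,L>0$ satisfy $\kappa:=1-pe^L\ge0$. Then*
$$\alpha(H,a)\ge\kappa p\sum_ia_i-\frac{\kappa p^2}{L}\sum_{(i,j)\in E(H)}\min\{a_i,a_j\}.$$

**Proof.** Number the vertices so that $a_1\ge a_2\ge\cdots$, and give each an intensity, initially $p$. Process the vertices in order, and let $Z_i$ be the intensity of $i$ when its turn comes.

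- With probability $1-e^{-Z_i}$, accept $i$ and set the intensities of its later neighbors to zero.
- Otherwise, reject $i$ and multiply those intensities by $e^{Z_i}$.

Each step preserves expected intensities, and the accepted vertices form an independent set $I$.

Fix a vertex $k$, let $N_k$ be its set of earlier neighbors, and put $Z=\sum_{i\in N_k}Z_i$. Vertex $k$ can be accepted only if all of $N_k$ is rejected, and then $Z_k=pe^Z$. Consider a modified process in which the vertices of $N_k$ are always rejected, and denote its expectation by $\tilde{\mathbb E}$. For a history of the first $k-1$ steps that rejects all of $N_k$, the original probability is $e^{-Z}$ times the modified one. Hence
$$\Pr(k\in I)=\tilde{\mathbb E}\left[e^{-Z}\left(1-\exp(-pe^Z)\right)\right].$$

As $H$ is triangle-free, no vertex of $N_k$ has a neighbor in $N_k$. The modified steps thus do not update the intensities in $N_k$, and $\tilde{\mathbb E}Z=p|N_k|$. By Markov's inequality, $Z\le L$ has modified probability at least $1-p|N_k|/L$. The expression in brackets is nonnegative, and it is at least $\kappa p$ when $Z\le L$, since $1-e^{-u}\ge u-u^2$. So
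$$\Pr(k\in I)\ge\kappa p\,(1-p|N_k|/L).$$
Multiply by $a_k$ and sum, using $\sum_ka_k|N_k|=\sum_{(i,j)\in E(H)}\min\{a_i,a_j\}$. □

**Theorem 2.** *For every sufficiently large $\Delta$, there is an instance with $E_1=\emptyset$, unit revenues, maximum degree at most $\Delta$ and $n\le\Delta^4$ such that*
$$z_I\ge(1-o(1))\,(\ln\Delta)\,z^*.$$
*On the same instance, for every integer $K\ge1$, the relaxation formed by all valid inequalities with integer coefficients in $[-K,K]$ has value at least $(1-o(1))(\ln\Delta)\,z^*/K$. The $o(1)$ terms depend only on $\Delta$.*

**Proof.** *The instance.* Put
$$D=\lfloor\Delta/2\rfloor,\qquad n=D^4,\qquad t=1/\ln n,\qquad\gamma=t^3,\qquad\delta=\gamma D.$$
Then $\ln\delta=(1-o(1))\ln\Delta$. Take a random graph on $n$ vertices with edge probability $D/n$. For large $D$, the following hold together with positive probability:

(a) all degrees are at most $(1+t)D$;

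(b) there are at most $D^3$ triangles;

(c) every set of $s\ge1$ vertices spans at least $(1-t)\frac Dn\binom s2-2s/t^2$ edges.

Property (a) fails with probability $o(1)$ by Chernoff's bound, and (b) fails with probability at most $1/6$ by Markov's inequality. For (c), let $Y$ be the number of edges in a given set of size $s$, and let $M=\mathbb EY$. Then $\mathbb Ee^{-tY}\le e^{-M(1-e^{-t})}\le e^{-t(1-t)M}$. The set therefore violates (c) with probability at most $e^{-2s/t}=n^{-2s}$. The sum over all sets is $o(1)$.

Fix such a graph and delete edges, at most one per triangle, to obtain a triangle-free graph $G$. Make every edge removable at cost $\gamma$, and give every vertex revenue 1. By (b) and (c), a set $S$ of size $s$ has
$$f(S)\le(1+3t)s-(1-t)\frac{\delta s^2}{2n}+\gamma D^3 .$$
Since $\gamma D^3=\gamma^2n/\delta$, maximizing over $s$ gives
$$z^*\le(1+o(1))\frac n{2\delta}.\tag{8}$$

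*The fractional point.* Put $L=\ln\delta-2\ln\ln\delta$ and $p=L/(K\delta)$. Then $\kappa=1-pe^L\ge1-1/\ln\delta$. Define
$$x_i=\kappa p\quad(i\in V),\qquad y_{ij}=\kappa Kp^2/L\quad((i,j)\in E).$$
This point lies in the unit cube.

Consider a valid inequality (3) in which every nonzero $b_{ij}$ is at least $\min\{a_i,a_j\}/K$. Let $H$ consist of the edges with $b_{ij}>0$. By Proposition 2 and (4),
$$a^{\mathsf T}x-b^{\mathsf T}y\le\alpha(H,a)\le\beta .$$
For $K=1$, this covers all inherited inequalities. For general $K$, it covers all valid inequalities (3) with integer coefficients at most $K$. The reduction to form (3) only deletes terms, so the point satisfies every valid inequality with integer coefficients in $[-K,K]$.

By (a), its objective value is at least
$$\kappa np\left(1-\frac{(1+t)\delta Kp}{2L}\right)=\kappa(1-t)\frac{nL}{2K\delta}.$$
Comparison with (8) proves both claims. □

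The second claim shows that any relaxation with a constant gap on these instances needs integer coefficients of size $\Omega(\log\Delta)$, however many inequalities it has.

## 4. Solution approaches

A randomized algorithm has *ratio* $\rho$ if the expected value of its solution is at least $1/\rho$ times the optimum.

### 4.1. Using an algorithm for MWIS

**Theorem 3.** *Consider a class of instances for which a polynomial-time algorithm solves MWIS with ratio $\rho$ on every realization and for all nonnegative weights. On this class, GISP has a randomized polynomial-time algorithm with ratio $O(\rho\log2\Delta)$, where $\Delta\ge1$ bounds the number of removable edges at a vertex.*

**Proof.** Assume $n\ge2$. Sample $H$ as in Theorem 1, but use $2L$ instead of $L$ in the definition of a heavy set. A heavy set $C$ is now bad with probability at most $\eta^{2|C|}$. Estimate (5) still holds, and (6) holds with $2L$. The first inequality of (7), applied to an optimal solution, gives $\mathbb E\,\alpha(H,a)\ge(1-\eta)z^*$.

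Let $s_0=\lceil2\ln n/\ln(1/\eta)\rceil$, and let $B$ be the event that some bad set has more than $s_0$ vertices. Then
$$\Pr(B)\le n\sum_{s>s_0}(e\Delta)^{s-1}\eta^{2s}\le n\eta^{s_0+1}\le\eta/n .$$
Since $\alpha(H,a)\le w(V)\le nz^*$, the outcomes outside $B$ contribute at least $(1-2\eta)z^*$ to $\mathbb E\,\alpha(H,a)$.

The graph $(V,E_2)$ has at most $ns_0(e\Delta)^{s_0-1}\le s_0n^3$ connected sets of size at most $s_0$. They can be listed in polynomial time by adding one vertex at a time. Give weight zero to the vertices of the bad sets in this list, and keep the other revenues. Outside $B$, this produces exactly the vector $a$.

Run the MWIS algorithm on $H$ with these weights, discard the vertices of weight zero, and apply Proposition 1 with $2L$. Return the empty solution if the net benefit is negative. The expected net benefit is at least $(1-2\eta)z^*/(8L\rho)$. □

### 4.2. Rounding the quadratic formulation

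We use the standard semidefinite relaxation of $\max_Sf(S)$. Its variable is a symmetric matrix $X$ with diagonal $x$:
$$\max\Big\{\,w^{\mathsf T}x-\sum_{(i,j)\in E}\bar c_{ij}X_{ij}\ :\ X-xx^{\mathsf T}\succeq0,\ \ X_{ij}\ge0\ \text{ for }(i,j)\in E\Big\}.\tag{9}$$
Its value is at least $z^*$. Feasibility implies $0\le x_i\le1$ and $X_{ij}\le\sqrt{x_ix_j}$.

Rounding by Gaussian thresholds goes back to Karger, Motwani, and Sudan (1998), and underlies the results of Halldórsson (2000) and Halperin (2002). We select each vertex with probability proportional to $x_i$ and add a little independent noise. We also compare the joint density on an edge directly with the product density, which avoids a loss of $\log\log d$ in the ratio.

**Proposition 3.** *Let $g,g'$ be jointly normal, each with mean 0 and variance 1, with correlation $r\in(-1,1)$. For Borel sets $A,A'\subseteq\mathbb R$, put $p=\Pr(g\in A)$, $p'=\Pr(g'\in A')$ and $J=\Pr(g\in A,\ g'\in A')$.*

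*(i) We have $(pp')^{1/(1-|r|)}\le J\le(pp')^{1/(1+|r|)}$.*

*(ii) If $r\le0$ and $A,A'\subseteq[\tau,\infty)$ with $\tau\ge1$, then $J\le pp'e^{r\tau^2}$.*

**Proof.** Part (i) consists of the reverse hypercontractive inequality of Borell (1982) and the hypercontractive inequality of Nelson (1973), applied to indicator functions. A negative $r$ is handled by changing the sign of $g'$.

For (ii), the joint density at $(u,v)$ divided by the product of the marginal densities is
$$\frac1{\sqrt{1-r^2}}\ \exp\left(-\frac{r^2(u^2+v^2)}{2(1-r^2)}\right)\exp\left(\frac{ruv}{1-r^2}\right).$$
The first factor is at most $\exp\big(r^2/(2(1-r^2))\big)$. For $u,v\ge\tau$, the first two factors therefore have product at most 1, and the third is at most $e^{r\tau^2}$. □

**Theorem 4.** *For every $\varepsilon>0$, there are a number $d_0$ and a randomized polynomial-time algorithm with the following property. For every $d\ge d_0$, on instances of effective degree at most $d$, the algorithm has ratio*
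$$(1+\varepsilon)\,\frac d{e\ln d}.$$
*The number $d$ is part of the input.*

**Proof.** Fix $\theta\in(0,1)$ with $\theta^{-2}<1+\varepsilon$, and put
$$\lambda=\frac{2e\theta^2\ln d}{d}.$$
Let $\bar\Phi$ be the upper tail of the standard normal distribution, and define $\tau$ by $\bar\Phi(\tau)=\lambda$. As $d\to\infty$, we have $\lambda\to0$ and $\tau^2\sim2\ln(1/\lambda)\sim2\ln d$. Choose $d_0$ so that, for $d\ge d_0$,
$$\tau\ge1,\qquad\tau^2\ge2\theta\ln d,\qquad\lambda^{(1-\theta)/2}\le1/5.\tag{10}$$

Let $X$ be feasible for (9). Vertices with $x_i=0$ have zero rows in $X$ and can be discarded. Draw a centered normal vector $h$ with covariance matrix $X-xx^{\mathsf T}$, and independent standard normal variables $h'_i$. Put
$$g_i=\sqrt{\theta/x_i}\;h_i+\sqrt{1-\theta(1-x_i)}\;h_i',\qquad S=\{i:\bar\Phi(g_i)\le\lambda x_i\}.$$
Each $g_i$ is standard normal. Thus $\Pr(i\in S)=\lambda x_i$, and $i\in S$ implies $g_i\ge\tau$.

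We claim that every edge $(i,j)$ satisfies
$$\Pr(i,j\in S)\le\frac\lambda d\sqrt{x_ix_j}+\frac\lambda2X_{ij}.\tag{11}$$
Write $m=\sqrt{x_ix_j}$ and $u=X_{ij}/m\in[0,1]$. The correlation of $g_i$ and $g_j$ is $r=\theta(u-m)$.

*Case 1: $u\le m$.* Use Proposition 3(ii), write one factor $m$ as $(m-u)+u$, and apply $se^{-bs}\le1/(eb)$ for $b>0$. This gives
$$\Pr(i,j\in S)\le\lambda^2m^2e^{-\theta\tau^2(m-u)}\le\lambda^2m\left(\frac1{e\theta\tau^2}+u\right).$$
By (10), $\lambda/(e\theta\tau^2)\le1/d$ and $\lambda\le1/2$. So (11) holds.

*Case 2: $u>m$.* Now $0<r\le\min\{\theta,u\}$. The number $\xi=(1-r)/(1+r)$ satisfies both $\xi\ge(1-\theta)/2$ and $\xi\ge1-2u$. By Proposition 3(i),
$$\Pr(i,j\in S)\le(\lambda m)^{1+\xi}\le\lambda m\,\lambda^{\xi}u^{\xi}\le\lambda m\,\lambda^{(1-\theta)/2}\,u^{1-2u}.$$
Since $u^{-2u}\le e^{2/e}<5/2$, condition (10) bounds this by $\lambda mu/2=\lambda X_{ij}/2$. This proves (11).

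The bound on the effective degree gives
$$\sum_{(i,j)\in E}\bar c_{ij}\sqrt{x_ix_j}\le\frac12\sum_{(i,j)\in E}\bar c_{ij}(x_i+x_j)\le\frac d2\,w^{\mathsf T}x .$$
Together with (11), this yields
$$\mathbb Ef(S)\ge\lambda w^{\mathsf T}x-\frac\lambda2w^{\mathsf T}x-\frac\lambda2\sum_{(i,j)\in E}\bar c_{ij}X_{ij}
=\frac{e\theta^2\ln d}{d}\Big(w^{\mathsf T}x-\sum_{(i,j)\in E}\bar c_{ij}X_{ij}\Big).$$

The algorithm solves (9), draws $S$, and applies Proposition 1(i). The strict inequality $\theta^{-2}<1+\varepsilon$ leaves room for finite precision in solving and sampling. □

**Corollary 1.** *For every $\varepsilon>0$ and all sufficiently large $d$, MWIS on graphs of maximum degree at most $d$ has a randomized algorithm with ratio $(1+\varepsilon)d/(e\ln d)$. Its running time is polynomial in the input size, uniformly in $d$.*

**Proof.** The effective degree is at most the maximum degree. □

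## 5. Hardness of approximation

For $s\in[0,1]$, let $\Psi_r(s)$ be the probability that two standard normal variables with correlation $r$ both exceed $\bar\Phi^{-1}(s)$. We use the following known result. It describes the weighted graph constructed by Austrin et al. (2011), before they sparsify it. The version without the UGC is obtained by Bhangale and Khot (2022) from the same construction.

**Proposition 4** (Austrin et al., 2011; Bhangale & Khot, 2022). *Fix a rational $q\in(0,1/2)$ and $\eta>0$, and put $r=-q/(1-q)$. Consider graphs with positive vertex weights $\mu_i$ that sum to 1, and positive edge weights $\nu_{ij}$ with $\sum_j\nu_{ij}\le2\mu_i$ for every $i$. For $\sigma=1/2$, it is NP-hard to distinguish between the following cases:*

*(a) some independent set has weight at least $\sigma q-\eta$;*

*(b) every vertex set $S$ satisfies $\nu(S)\ge\Psi_r(\mu(S))-\eta$.*

*Under the UGC, the same holds for $\sigma=1$.*

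In that construction, $\nu$ is a distribution on edges and $\mu$ is the distribution of a random end. Loops have negligible total weight and are omitted here. To obtain an independent set instance of bounded degree, one samples edges, which loses a logarithmic factor. In GISP, the edge weights can be kept as removal costs.

**Theorem 5.** *Fix an integer $d\ge2$ and a constant $\rho\ge1$. Consider instances with $E_1=\emptyset$, unit revenues and effective degree at most $d$. Approximating GISP within ratio $\rho$ on these instances is NP-hard if*
$$\rho<\frac d{2e(1+\ln d)}.$$
*Under the UGC, it is NP-hard if $\rho<d/(e(1+\ln d))$.*

**Proof.** Put $q_0=1/(2+2\ln d)$, and apply Proposition 4 with a rational $q\le q_0$. Define
$$F(S)=\mu(S)-\frac d2\,\nu(S).$$
In case (a), $\max_SF(S)\ge\sigma q-\eta$.

For case (b), note that $|r|\le1/(1+2\ln d)$. By Proposition 3(i), for $1/d\le s\le1$,
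$$\Psi_r(s)\ge s^{2/(1-|r|)}\ge s^{2+1/\ln d}\ge s^2/e .$$
A set of weight $s\ge1/d$ therefore satisfies
$$F(S)\le s-\frac{ds^2}{2e}+\frac{d\eta}2\le\frac e{2d}+\frac{d\eta}2 .$$
The final bound also holds for $s<1/d$, because $F(S)\le s$.

It remains to represent $F$ with unit revenues. Let $N=\lceil|V|/\eta\rceil$, and replace vertex $i$ by $n_i=\lceil N\mu_i\rceil$ pairwise nonadjacent copies of revenue 1. For each edge $(i,j)$, join every copy of $i$ to every copy of $j$ by a removable edge of cost $Nd\nu_{ij}/(2n_in_j)$. The costs at a copy of $i$ sum to at most $Nd\mu_i/n_i\le d$, so the effective degree is at most $d$.

Selecting a fraction $t_i$ of the copies of each vertex $i$ gives net benefit
$$\sum_in_it_i-\frac{Nd}2\sum_{(i,j)}\nu_{ij}t_it_j .$$
This function is affine in each $t_i$, so its maximum is attained at a 0–1 vector. Hence
$$\max_SF(S)\le z^*/N\le\max_SF(S)+\eta .$$
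As $q\to q_0$ and $\eta\to0$, the ratio between the bounds in the two cases tends to
$$\frac{\sigma q_0}{e/(2d)}=\frac{\sigma d}{e(1+\ln d)}.\qquad\square$$

## 6. Concluding remarks

The inequalities that GISP inherits from independent set polytopes determine its optimum up to a factor $\Theta(\log\Delta)$ in the worst case. Rounding the quadratic formulation gives the ratio $(1/e+o(1))d/\ln d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is asymptotically optimal up to a factor of two, and asymptotically optimal if the UGC also holds.

Three questions remain open. The leading constant for inherited inequalities lies between 1 and 4, and we do not know its value. The factor of two in Theorem 5 may be removable without the UGC. Finally, Theorem 2 concerns relaxations only, so it does not rule out a smaller loss in Theorem 3 for a method that calls the MWIS algorithm adaptively.
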